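# Locally Adaptive ADMM without Variational Inequalities: A Short Proof of Faster Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Liu, Lin and Yang showed that restarting ADMM with a doubled penalty parameter is faster under a local error bound with exponent $\theta\in(0,1]$. The iteration complexity is $\widetilde O(1/\epsilon^{1-\theta})$ in the deterministic setting and $\widetilde O(1/\epsilon^{2(1-\theta)})$ in the stochastic setting. We derive both theorems from one elementary inequality, in which each half-step of ADMM bounds its own share of the objective gap by a telescoping difference of squares. The proof uses no variational inequality, saddle function, dual comparison point or projection onto a sublevel set. Beyond basic convexity, it quotes only the Azuma–Hoeffding inequality. With the original parameters, it gives accuracy $\epsilon$ in place of $2\epsilon$, apart from degenerate cases that we treat separately.

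## 1 Introduction

We study the structured convex problem

$$\min_{x\in\Omega}\ F(x)\triangleq f(x)+\psi(Ax).\tag{1}$$

Here $\Omega\subseteq\mathbb R^d$ is closed and convex, $A\in\mathbb R^{m\times d}$ is nonzero, and $f,\psi$ are proper, closed and convex.

The alternating direction method of multipliers (ADMM) keeps a copy $y$ of $Ax$, a multiplier $\lambda$ and a penalty parameter $\beta>0$. Write $s=-\lambda/\beta$. Every variant considered here starts from $y_1=Ax_1$, $s_1=0$ and repeats

$$x_{\tau+1}\in\arg\min_{x\in C}\ h_\tau(x)+\frac\beta2\|Ax-y_\tau+s_\tau\|^2+\frac12\|x-x_\tau\|_H^2,\tag{2}$$

$$y_{\tau+1}=\arg\min_{y\in\mathbb R^m}\ \psi(y)+\frac\beta2\|Ax_{\tau+1}-y+s_\tau\|^2,\tag{3}$$

$$s_{\tau+1}=s_\tau+Ax_{\tau+1}-y_{\tau+1},\tag{4}$$

where $C$ is convex and $H\succeq0$. Deterministic ADMM takes $h_\tau=f$. Stochastic ADMM takes $h_\tau(x)=\langle g_\tau,x\rangle$ for a sampled subgradient $g_\tau$.

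Xu, Liu, Lin and Yang [17] run this iteration in stages and double $\beta$ between stages. Their Theorems 2 and 4 give the complexities stated in the abstract, where $\widetilde O$ hides logarithmic factors. Their argument has three main components: the variational inequality bound of He and Yuan [9], a separate analysis of stochastic ADMM, and a lemma of Yang and Lin [18] on projections onto sublevel sets.

In this paper, we replace the first two components by one short computation and avoid the third. Place the origin at a minimizer. Step (2) merges the pair $(y_\tau,s_\tau)$ into the vector $w=Ax_{\tau+1}+s_\tau$. Steps (3) and (4) split $w$ into $y_{\tau+1}+s_{\tau+1}$. The drop in squared norm at the merge bounds the gap in $h_\tau$, and the drop at the split bounds the gap in $\psi$. After summation, the leftover square $\|s_{t+1}\|^2$ absorbs the violation of $y=Ax$. With the parameters of [17], it follows that each stage halves an upper bound on the optimality gap.

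## 2 Related Work

He and Yuan [9] proved the ergodic $O(1/t)$ rate of standard and linearized ADMM. Ouyang et al. [13] analyzed stochastic ADMM in the same framework, and obtained objective bounds by maximizing over a ball of multipliers. The shortest earlier proof of the ergodic rate that we know is due to Lu and Yang [11]. They rewrite standard ADMM as a proximal point method for the Lagrangian, in a seminorm that couples primal and dual variables. A four-line argument then bounds a primal-dual gap.

To reach the theorems of [17] from [11], one must still add the proximal term, convert the gap into a bound on $F$, and treat sampled subgradients. Proposition 1 below bounds the objective directly and covers all the variants. The table compares the three routes.

| Task | Route of [17] | Route through [11] | This paper |
|---|---|---|---|
| One iteration | variational inequality | saddle-point inclusion with a block matrix | two differences of squares |
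| Constraint $y=Ax$ | maximize over multipliers | maximize over multipliers | keep the last square |
| Sampled subgradients | second derivation | needs an extension | same proposition |

Several ingredients are borrowed. The squares that telescope form the usual ADMM Lyapunov function [3, 9] with reference multiplier zero. Up to scaling, $w$ is the Douglas–Rachford variable [4, 5]. Time-varying losses $h_\tau$ come from online ADMM [15]. The reading of $s$ as a running sum of residuals is standard [3], and it underlies the virtual-queue analysis of Yu and Neely [19].

The restart argument is also of a known type. Lemma 1 is the classical extension of a convex error bound along segments; see [6] and [12, Section 4.2.2]. Its conclusion is close to the growth condition of Freund and Lu [7] and to approximate sharpness [1]. Restart inductions that compare with a nearest minimizer appear in [1, 14]. Shrinking balls are combined with martingale concentration in [8, 16]. Our contribution is the half-step computation and the short, complete proof built on it. The algorithms and their rates belong to [17].

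## 3 Preliminaries

Let $F_*$ and $\Omega_*$ be the optimal value and optimal set of (1). Put $\Delta(x)=F(x)-F_*$ and $\mathcal S_\epsilon=\{x\in\Omega:\Delta(x)\le\epsilon\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle u,v\rangle_H=u^\top Hv$ and $\|u\|_H^2=\langle u,u\rangle_H$. The closed ball with center $x$ and radius $D$ is $\mathcal B(x,D)$.

**Assumption 1.** *(a) A point $x^0\in\Omega$ with $\Delta(x^0)\le\epsilon_0$ is given. (b) $\Omega_*$ is non-empty. (c) $\psi$ is finite everywhere, and its subgradients have norm at most $\rho$, where $\rho>0$.*

By (c), $\psi$ is $\rho$-Lipschitz. The compactness of $\Omega_*$ assumed in [17] is not needed. Fix a target $0<\epsilon<\epsilon_0$ and set

$$K=\lceil\log_2(\epsilon_0/\epsilon)\rceil,\qquad \epsilon_k=\epsilon_0/2^k,\qquad\text{so that}\quad\epsilon_K\le\epsilon<\epsilon_{K-1}.$$

**Definition 1** (Local error bound). *$F$ has a local error bound on $\mathcal S_\epsilon$, with constants $c>0$ and $\theta\in(0,1]$, if $\operatorname{dist}(x,\Omega_*)\le c\,\Delta(x)^\theta$ for all $x\in\mathcal S_\epsilon$.*

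The condition enters only through the next lemma, where $\kappa=c/\epsilon^{1-\theta}$. All proofs are in the supplement below.

**Lemma 1.** *Suppose the local error bound holds on $\mathcal S_\epsilon$. If $a\ge\epsilon$, $x\in\Omega$ and $\Delta(x)\le a$, then $\operatorname{dist}(x,\Omega_*)\le\kappa a$.*

## 4 Locally Adaptive ADMM in the Deterministic Setting

We begin with the inequality that serves both settings. Define

$$\bar x_t=\frac1t\sum_{\tau=1}^t x_{\tau+1},\qquad \widehat x_t=\frac1t\sum_{\tau=1}^t x_\tau.$$

**Proposition 1.** *Suppose Assumption 1(c) holds. Run (2)–(4) with any proper convex functions $h_1,\dots,h_t$. For every $z\in C$ at which these functions are finite,*

$$\sum_{\tau=1}^t\Big[h_\tau(x_{\tau+1})-h_\tau(z)+\tfrac12\|x_{\tau+1}-x_\tau\|_H^2\Big]+t\big[\psi(A\bar x_t)-\psi(Az)\big]\le\frac12\|x_1-z\|^2_{H+\beta A^\top A}+\frac{\rho^2}{2\beta}.$$

**Remark:** The bound holds along every trajectory, so $h_\tau$ may be random and may depend on earlier iterates.

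> **Algorithm 1: LA-ADMM [17].** For $k=1,\dots,K$:
> 1. Set $x_1=x^{k-1}$, $\beta=2^{k-1}\beta_1$ and $C=\Omega$.
> 2. Set $H=0$ (standard) or $H=\beta\|A\|^2I-\beta A^\top A$ (linearized).
> 3. Perform $t$ iterations of (2)–(4) with $h_\tau=f$.
> 4. Set $x^k=\bar x_t$ (Option I) or $x^k=\widehat x_t$ (Option II).

We include both options because [17] prints Option II, while the bound it quotes from [9] concerns Option I.

**Theorem 1** (Theorem 2 of [17]). *Suppose Assumption 1 and the local error bound on $\mathcal S_\epsilon$ hold. Let*

$$\beta_1=\frac{2\rho\,\epsilon^{1-\theta}}{\|A\|\epsilon_0},\qquad t=\left\lceil\frac{8\rho\|A\|\max(1,c^2)}{\epsilon^{1-\theta}}\right\rceil.$$

*Then $F(x^K)-F_*\le\epsilon$ under Option I, and also under Option II if $t\ge3$. The total number of iterations is $Kt=\widetilde O(1/\epsilon^{1-\theta})$.*

**Remark:** Supplement E settles the two remaining values of $t$ for Option II. For $t=2$, the bound $2\epsilon$ of [17] holds. For $t=1$, each stage returns its input and that bound is false.

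## 5 Locally Adaptive ADMM in the Stochastic Setting

Now let $f(x)=\mathrm E_\xi[f(x;\xi)]$, with each $f(\cdot;\xi)$ convex. Iteration $\tau$ draws an independent sample $\xi_\tau$ and takes $g_\tau\in\partial f(x_\tau;\xi_\tau)$. The conditional mean $\bar g_\tau$ of $g_\tau$, given the past, is then a subgradient of $f$ at $x_\tau$.

**Assumption 2.** *For some $R>0$, sampled subgradients at points of $\Omega$ have norm at most $R$ almost surely.*

> **Algorithm 2: LA-SADMM [17].** For $k=1,\dots,K$:
> 1. Set $x_1=x^{k-1}$, $\beta=2^{k-1}\beta_1$, $\eta=\eta_1/2^{k-1}$ and $D=D_1/2^{k-1}$.
> 2. Set $C=\Omega\cap\mathcal B(x_1,D)$, $G=2I-\eta_1\beta_1A^\top A$, and $H=G/\eta$ or $H=2G/\eta$.
> 3. Perform $t$ iterations of (2)–(4) with $h_\tau(x)=\langle g_\tau,x\rangle$.
> 4. Set $x^k=\widehat x_t$.

Equation (9) of [17] corresponds to $H=2G/\eta$, and the supplement of [17] to $H=G/\eta$. One proof covers both.

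**Theorem 2** (Theorem 4 of [17]). *Suppose Assumptions 1 and 2 and the local error bound on $\mathcal S_\epsilon$ hold. Let $\delta\in(0,1)$ satisfy $L\triangleq\log(K/\delta)\ge1/96$. Let*

$$\eta_1=\frac{\epsilon_0}{6R^2},\qquad\beta_1=\frac{6R^2}{\|A\|^2\epsilon_0},\qquad D_1\ge\frac{c\,\epsilon_0}{\epsilon^{1-\theta}},$$

$$t=\left\lceil\max\left\{\frac{6912R^2LD_1^2}{\epsilon_0^2},\ \frac{12\rho\|A\|D_1}{\epsilon_0},\ \frac{\rho^2\|A\|^2}{R^2}\right\}\right\rceil.$$

*Then $F(x^K)-F_*\le\epsilon$ with probability at least $1-\delta$. If $D_1=O(c\epsilon_0/\epsilon^{1-\theta})$, the total number of iterations is $Kt=\widetilde O(\log(1/\delta)/\epsilon^{2(1-\theta)})$.*

**Remark:** The condition on $L$ holds automatically unless both $K=1$ and $\delta>0.98$. In that case $x^0$ is already $2\epsilon$-optimal. A lower bound on $L$ is used tacitly in [17], and Supplement E shows that the statement there fails without one.

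## 6 Applications

The motivating example of [17] is the generalized lasso on $\mathbb R^d$ with hinge or absolute loss. There $F$ is a nonnegative maximum of finitely many affine functions, so it attains its minimum. Hoffman's theorem [10] states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Applied to $F(x)\le F_*$, it gives $\theta=1$. Both theorems then yield iteration counts polylogarithmic in $1/\epsilon$, even if $\Omega_*$ is unbounded.

## 7 Conclusion

We have obtained the deterministic and stochastic guarantees of locally adaptive ADMM from one telescoping inequality and convexity along a segment. The argument compares each stage directly with a nearest minimizer and keeps all the parameters of [17].

## References

[1] B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.

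[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3:1–122, 2011.

[4] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.

[5] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.

[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[7] R. M. Freund and H. Lu. New computational guarantees for solving convex optimization problems with first order methods, via a function growth condition measure. arXiv:1511.02974.

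[8] E. Hazan and S. Kale. Beyond the regret minimization barrier: An optimal algorithm for stochastic strongly-convex optimization. *COLT*, 2011.

[9] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50:700–709, 2012.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[11] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165.

[12] T. P. Nguyen. A stroll in the jungle of error bounds. arXiv:1704.06938.

[13] H. Ouyang, N. He and A. Gray. Stochastic ADMM for nonsmooth optimization. arXiv:1211.0632.

[14] V. Roulet and A. d'Aspremont. Sharpness, restart and acceleration. arXiv:1702.03828.

[15] H. Wang and A. Banerjee. Online alternating direction method. arXiv:1206.6448.

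[16] Y. Xu, Q. Lin and T. Yang. Accelerated stochastic subgradient methods under local error bound condition. arXiv:1607.01027.

[17] Y. Xu, M. Liu, Q. Lin and T. Yang. ADMM without a fixed penalty parameter: Faster convergence with new adaptive penalization. *NIPS*, pages 1267–1277, 2017.

[18] T. Yang and Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. arXiv:1512.03107.

[19] H. Yu and M. J. Neely. A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs. arXiv:1512.08370.

# Supplementary Material

Sections A–D contain the entire proof of both theorems. Section E is not used in them.

## A Proof of Lemma 1

Let $z$ be the minimizer nearest to $x$, and put $u=z+\frac\epsilon a(x-z)$. By convexity, $u\in\mathcal S_\epsilon$. Hence

$$\|x-z\|\le\|x-u\|+\operatorname{dist}(u,\Omega_*)\le\Big(1-\frac\epsilon a\Big)\|x-z\|+c\epsilon^\theta,$$

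which rearranges to $\|x-z\|\le\kappa a$. ∎

## B Proof of Proposition 1

Translating $x$ by $z$ and $y$ by $Az$ preserves the form of (2)–(4). After also subtracting constants, we may assume $z=0$ and $h_\tau(0)=\psi(0)=0$.

Suppose $v$ minimizes $h+q$ over a convex set containing $0$, where $h$ is convex, $h(0)=0$ and $q$ is differentiable. Comparing $v$ with $(1-\alpha)v$ and letting $\alpha\downarrow0$ gives

$$h(v)\le-\langle\nabla q(v),v\rangle.\tag{5}$$

Fix $\tau$, and put $u=Ax_{\tau+1}$ and $w=u+s_\tau=y_{\tau+1}+s_{\tau+1}$.

*Merge.* Apply (5) to (2), and use $2\langle y_\tau,u\rangle\le\|y_\tau\|^2+\|u\|^2$:

$$\begin{aligned}h_\tau(x_{\tau+1})&\le\beta\langle y_\tau-s_\tau-u,\,u\rangle+\langle x_\tau-x_{\tau+1},\,x_{\tau+1}\rangle_H\\&\le\frac\beta2\big(\|y_\tau\|^2+\|s_\tau\|^2-\|w\|^2\big)+\frac12\big(\|x_\tau\|_H^2-\|x_{\tau+1}\|_H^2-\|x_{\tau+1}-x_\tau\|_H^2\big).\end{aligned}$$

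*Split.* Apply (5) to (3):

$$\psi(y_{\tau+1})\le\beta\langle s_{\tau+1},y_{\tau+1}\rangle=\frac\beta2\big(\|w\|^2-\|y_{\tau+1}\|^2-\|s_{\tau+1}\|^2\big).$$

Add the two bounds and sum over $\tau$. Since $y_1=Ax_1$ and $s_1=0$,

$$\sum_{\tau=1}^t\Big[h_\tau(x_{\tau+1})+\tfrac12\|x_{\tau+1}-x_\tau\|_H^2+\psi(y_{\tau+1})\Big]\le\frac12\|x_1\|^2_{H+\beta A^\top A}-\frac\beta2\|s_{t+1}\|^2.$$

Summing (4) gives $tA\bar x_t=\sum_{\tau}y_{\tau+1}+s_{t+1}$. As $\psi$ is convex and $\rho$-Lipschitz,

$$t\,\psi(A\bar x_t)-\sum_{\tau=1}^t\psi(y_{\tau+1})\le\rho\|s_{t+1}\|\le\frac{\rho^2}{2\beta}+\frac\beta2\|s_{t+1}\|^2.$$

Adding the last two displays proves the claim. ∎

## C Proof of Theorem 1

We show by induction that $\Delta(x^k)\le\epsilon_k$. Stage $k\le K$ starts with $\Delta(x_1)\le a$, where $a=\epsilon_{k-1}>\epsilon$. Lemma 1 gives $z\in\Omega_*$ with $\|x_1-z\|\le\kappa a$.

In this stage $\beta=2\rho\epsilon^{1-\theta}/(\|A\|a)$, and both choices of $H$ satisfy $H+\beta A^\top A\preceq\beta\|A\|^2I$. For $1\le n\le t$, Proposition 1 applied to the first $n$ iterations gives

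$$n\,\Delta(\bar x_n)\le\frac{\beta\|A\|^2\kappa^2a^2}{2}+\frac{\rho^2}{2\beta}=\frac{\rho\|A\|}{\epsilon^{1-\theta}}\Big(c^2+\frac14\Big)a\le\frac{5ta}{32}\le\frac{ta}6.$$

Taking $n=t$ gives $\Delta(\bar x_t)\le a/6$. For Option II, use $t\widehat x_t=x_1+(t-1)\bar x_{t-1}$ and take $n=t-1$. Convexity gives $\Delta(\widehat x_t)\le a/t+a/6\le a/2$. Under either option $\Delta(x^k)\le\epsilon_k$, and finally $\epsilon_K\le\epsilon$. ∎

## D Proof of Theorem 2

We use the Azuma–Hoeffding inequality [2]: if $\zeta_1,\dots,\zeta_t$ are martingale differences with $|\zeta_\tau|\le b$, then $\frac1t\sum_\tau\zeta_\tau\le b\sqrt{2L/t}$ with probability at least $1-e^{-L}$.

Condition on the history before stage $k\le K$, and suppose $\Delta(x_1)\le a$, where $a=\epsilon_{k-1}$. The parameters of this stage satisfy

$$\eta=\frac a{6R^2},\qquad\beta=\frac1{\eta\|A\|^2},\qquad\frac Da=\frac{D_1}{\epsilon_0}\ge\kappa.$$

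Thus $G=2I-A^\top A/\|A\|^2$, so both choices of $H$ satisfy $H\succeq I/\eta$ and $H+\beta A^\top A\preceq4I/\eta$. By Lemma 1, the minimizer $z$ nearest to $x_1$ lies in $C$.

The variables $\zeta_\tau=\langle\bar g_\tau-g_\tau,x_\tau-z\rangle$ are martingale differences bounded by $4RD$. Convexity and Young's inequality give

$$f(x_\tau)-f(z)\le\langle g_\tau,x_\tau-z\rangle+\zeta_\tau\le\langle g_\tau,x_{\tau+1}-z\rangle+\frac12\|x_{\tau+1}-x_\tau\|_H^2+\frac{\eta R^2}2+\zeta_\tau.$$

Also $\|\widehat x_t-\bar x_t\|=\|x_1-x_{t+1}\|/t\le D/t$, so $\psi(A\widehat x_t)\le\psi(A\bar x_t)+\rho\|A\|D/t$.

Average the preceding display over $\tau$, then apply Proposition 1 and Azuma–Hoeffding. With probability at least $1-\delta/K$,

$$\begin{aligned}\Delta(\widehat x_t)&\le\frac{2D^2}{\eta t}+\frac{\rho^2}{2\beta t}+\frac{\eta R^2}2+\frac{\rho\|A\|D}t+4RD\sqrt{\frac{2L}t}\\&\le\frac a{576L}+\frac a{12}+\frac a{12}+\frac a{12}+\frac a{\sqrt{216}}\ \le\ \frac a2.\end{aligned}$$

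The second line substitutes $\eta$, $\beta$ and the three lower bounds on $t$ term by term, and then uses $576L\ge6$ and $\sqrt{216}>12$.

Hence stage $k$ is the first to violate $\Delta(x^k)\le\epsilon_k$ with probability at most $\delta/K$. A union bound over the $K$ stages finishes the proof. ∎

## E Degenerate Cases of the Original Statements

**Option II with $t=1$ fails.** Take $\Omega=\mathbb R$, $f(x)=|x|$, $\psi=0$, $A=1$, $\rho=1/8$ and $c=\theta=x^0=\epsilon_0=1$. Then $t=1$ and $x^K=x^0$. This point is not $2\epsilon$-optimal when $\epsilon<1/2$.

**A lower bound on $L$ is necessary.** Take $\Omega=\mathbb R^2$, $f(u,v)=|u|+2|v|$ without noise, $\psi=0$ and $A=I$. Set $R=\sqrt5$, $\rho=1/6$, $x^0=(1,0)$, $c=\theta=\epsilon_0=D_1=1$ and $\epsilon=1/2$. Then $K=1$, and $t=2$ for $\delta$ close to $1$. With $g_1=(1,2)$, the output is $(1-r,-2r)$, where $r=1/120$ or $1/180$ according to the choice of $H$. Its gap is $1+3r>2\epsilon$ with certainty.

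**Option II with $t=2$ gives accuracy $2\epsilon$.** We show $\Delta(x^k)\le\epsilon_k+\epsilon$ by induction. Let $a=\epsilon_{k-1}$ and suppose $\Delta(x_1)\le a+\epsilon$. Since $\widehat x_2=(x_1+x_2)/2$, it suffices to prove $\Delta(x_2)\le\epsilon$. Suppose instead that $\Delta(x_2)>\epsilon$.

Put $M=H+\beta A^\top A$, $\mu=\beta\|A\|^2$ and $\ell=\rho\|A\|$, so that $\beta A^\top A\preceq M\preceq\mu I$. The value $t=2$ forces $\kappa\ell\le1/4$ and $\mu\kappa^2a\le1/2$. The point $x_2$ minimizes $f+\frac12\|\cdot-x_1\|_M^2$ over $\Omega$. So (5), translated to $z\in\mathcal S_\epsilon$, gives

$$f(x_2)-f(z)\le\langle x_1-x_2,x_2-z\rangle_M=\tfrac12\big(\|x_1-z\|_M^2-\|x_1-x_2\|_M^2-\|x_2-z\|_M^2\big).\tag{6}$$

First let $z$ be the minimizer nearest to $x_2$. By (6) and Lemma 1,

$$\Delta(x_2)\le\big(\|M(x_1-x_2)\|+\ell\big)\,\kappa\,\Delta(x_2),\qquad\text{so}\qquad\kappa\|M(x_1-x_2)\|\ge\tfrac34.$$

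Next let $z$ lie a fraction $a/(a+\epsilon)$ of the way from $x_1$ to its nearest minimizer. Then $z\in\mathcal S_\epsilon$ by convexity, and $\|x_1-z\|\le\kappa a$ by Lemma 1. Since $F(x_2)>F(z)$,

$$f(x_2)-f(z)\ge-\rho\|A(x_2-z)\|\ge-\frac{\rho^2}{2\beta}-\frac12\|x_2-z\|_M^2.$$

Together with (6), this gives $\|x_1-x_2\|_M^2\le\mu\kappa^2a^2+\rho^2/\beta$. Because $M^2\preceq\mu M$,

$$\kappa^2\|M(x_1-x_2)\|^2\le(\mu\kappa^2a)^2+(\kappa\ell)^2\le\tfrac5{16}<\tfrac9{16},$$

a contradiction. ∎
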